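# Cautious Limit Learning with Anomalies

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner identifying a language from text is *cautious* if it never retreats to a proper subset of an earlier conjecture. Doskoč and Kötzing (2020) proved that every set-driven behaviourally correct learner can be made consistent and cautious. Their later work strengthens "cautious" to "semantically witness-based". These normal forms require the final conjectures to be exactly right.

We prove the stronger normal form for learners whose conjectures keep containing errors, without increasing the number of errors. It holds for convergence to a fixed finite variant of the target and for every finite bound on omissions. It also holds for every finite bound on arbitrary errors, provided that the false positives eventually come from a finite set or that the class is contained in an indexed family. Some such proviso is necessary. We construct a class which a set-driven learner infers with one false positive per conjecture, but which no consistent cautious learner infers with any finite error bound. Hence the theorem of Doskoč and Kötzing holds for $\mathbf{Bc}^a$-learning of arbitrary classes exactly when $a\in\{0,*\}$.

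**Keywords:** language learning in the limit, behaviourally correct learning, anomalies, cautious learning, set-driven learning, normal forms

## 1. Introduction

In the model of Gold (1967), a computable learner reads a *text*, that is, a listing of an unknown computably enumerable (c.e.) language. After each datum it conjectures a grammar. Learning is *behaviourally correct* ($\mathbf{Bc}$) if almost all conjectures describe the target, see Case and Lynes (1982) and Osherson and Weinstein (1982). This may ask too much. Suppose the target consists of all even numbers with at most one exception. No learner identifies all such targets, yet the guess "all even numbers" is always wrong in at most one place.

Such errors are called *anomalies*. An *omission* is an element of the target missing from the conjecture, and a *false positive* is a conjectured element outside the target. In $\mathbf{Bc}^a$-learning, almost every conjecture has at most $a$ anomalies, where $a=*$ stands for finitely many, see Case and Lynes (1982). We write $\mathbf{Bc}^{a,c}$ for at most $a$ omissions and at most $c$ false positives. We write $\mathbf{Ext}^a$ if almost all conjectures describe one and the same set with at most $a$ anomalies. For vacillatory learners, this distinction between fixed and moving anomalies appears in Osherson et al. (1986), see also Beros (2013). Finally, we call learning *tame* ($\mathbf{Tame}$) if, from some point on, all false positives come from one finite set. Exact learning, $\mathbf{Ext}^a$-learning and $\mathbf{Bc}^{a,0}$-learning are all tame.

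We ask how well-behaved such learners can be. A *consistent* learner ($\mathbf{Cons}$) includes its data in each conjecture, see Angluin (1980). A *cautious* learner ($\mathbf{Caut}$) never conjectures a proper subset of an earlier guess, see Osherson et al. (1982). A *semantically witness-based* learner ($\mathbf{SemWb}$) does more: it justifies each change of the conjectured set by a datum missing from the old set, see Kötzing et al. (2017). Learners may use the full data sequence ($\mathbf G$) or be *set-driven* ($\mathbf{Sd}$) and use only the set of data, see Wexler and Culicover (1980).

Doskoč and Kötzing (2020, Theorem 9) show that set-driven $\mathbf{Bc}$-learners can be made consistent and cautious. By Doskoč and Kötzing (2021, 2022), they can even be made semantically witness-based on all texts. These results concern exact learning. With anomalies, Lange et al. (2005) study set-driven and conservative learners of indexed families under syntactic convergence, and Baliga et al. (1999) give tell-tale conditions for $\mathbf{Bc}^a$-learning of such families. Cipriani et al. (2026) consider general notions of tolerance, again under syntactic convergence. We are not aware of earlier cautious normal forms for behaviourally correct learning with anomalies.

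In Section 2, we extend the strongest of these normal forms to tame learners of arbitrary classes, see Theorem 5. The exact normal form is the case $a=c=0$. In Section 3, we show that one moving false positive can destroy even the cautious normal form, see Theorem 10. Table 1 gives the resulting map.

| Success criterion | $\mathbf{Cons}$ and $\mathbf{Caut}$ | $\mathbf{Cons}$ and $\mathbf{SemWb}$ |
|---|---|---|
| $\mathbf{Bc}$ (previously known) | yes | yes |
| $\mathbf{Ext}^a$, including $a=*$ | yes | yes |
| $\mathbf{Bc}^{a,0}$, $\mathbf{TameBc}^a$, $\mathbf{TameBc}^{a,c}$ with $a$ finite | yes | yes |
| $\mathbf{Bc}^a$ with $a$ finite, within an indexed family | yes | yes |
| $\mathbf{Bc}^c$ and $\mathbf{Bc}^{a,c}$ with $c\ge1$ finite; $\mathbf{Bc}^{*,0}$ | no | no |
| $\mathbf{Bc}^{a,*}$ with $a\neq0$, including $\mathbf{Bc}^*$ | yes | no |
| $\mathbf{Bc}^{0,*}$ | open | no |

*Table 1: Can every set-driven learner be replaced by one that obeys the restrictions and meets the same success criterion?*

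Appendix A contains the formal setting. Proofs not given in the main text appear in full in Appendices B and C.

## 2. Cautious Learning with Tame Anomalies

We begin by recording the state of the art. Square brackets denote the collection of learnable classes, and $\tau(\delta)$ requires $\delta$ on all texts.

**Theorem 1 (Doskoč and Kötzing, 2020, 2021, 2022)** *For $\delta\in\{\mathbf{Caut},\mathbf{Caut_{Tar}},\mathbf{Caut_{Fin}},\mathbf{WMon},\mathbf{SemConv}\}$,*
$$[\tau(\mathbf{Cons})\mathbf{TxtSdCautBc}]=[\tau(\mathbf{SemWb})\mathbf{TxtSdBc}]=[\mathbf{TxtG}\delta\mathbf{Bc}]=[\mathbf{TxtSdBc}].$$

Our proofs do not use this theorem. They construct uniformly c.e. sets $C(D)$, indexed by finite sets, which are *cumulative*:
$$D\subseteq C(D),\qquad\text{and}\qquad D\subseteq D'\subseteq C(D)\ \Rightarrow\ C(D')=C(D).$$
The name is borrowed from nonmonotonic logic, see Kraus et al. (1990). Cumulative families are exactly the families of conjectures of $\tau(\mathbf{ConsSemWb})$ set-driven learners, and such learners are cautious on all texts, see Appendix A.2.

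### 2.1. Prediction and Reservation

The forward verification of Doskoč and Kötzing (2020) enumerates an element once all possible later conjectures confirm it. Anomalies obstruct this in two ways. An omission can block a confirmation forever. A false positive leads the search to data outside the target, on which the learner may behave arbitrarily.

Our first step is to predict the target exactly above the data seen so far.

**Lemma 2** *Let $a\in\mathbb N$ and $\mathcal L\in[\mathbf{TxtGBc}^{a,*}]\cap[\mathbf{TxtGTameBc}^*]$. There are uniformly c.e. sets $P(D)\subseteq(\max D,\infty)$ such that every infinite $L\in\mathcal L$ has a finite subset $D_0$ with*
$$P(D)=L\cap(\max D,\infty)\quad\text{for all finite $D$ with } D_0\subseteq D\subseteq L.$$

The second step limits overgeneralization. Fix $a\in\mathbb N$, $c\in\mathbb N\cup\{*\}$, a $\mathbf{TxtGBc}^{a,c}$-learner $h$ for $\mathcal L$, and a family $P$ as in Lemma 2. Call $h$ *$c$-prompt on $\mathcal L$* if
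$$|W_{h(\sigma)}\setminus L|\le c\quad\text{whenever }\operatorname{content}(\sigma)=L\in\mathcal L.$$
This condition concerns only finite languages. It holds if $h$ is set-driven, since then the conjecture on content $L$ is final.

For finite $B$, let $\operatorname{cl}_t(B)$ be the least set $E\supseteq B$ such that $P^t(D)\subseteq E$ for all finite $D$ with $B\subseteq D\subseteq E$. Here $P^t(D)\subseteq[0,t]$ is the part of $P(D)$ enumerated by stage $t$. The set $\operatorname{cl}_t(B)$ is contained in $B\cup(\max B,t]$ and can be computed from $B$ and $t$.

We say that $B$ *verifies* a finite set $E$ at stage $t$ if
$$\exists\sigma\in B_\#^{\le|B|}\ \ \forall\rho\in E_\#^{\le|E|}\colon\quad |E\setminus W^t_{h(\sigma\rho)}|\le a.\tag{1}$$
This is forward verification with a tolerance of $a$ omissions. We write $B\sqsubseteq S$ if $B$ is a finite initial segment of $S$ in numerical order, and $B\sqsubset S$ if also $B\ne S$.

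> **Algorithm 1: Reservation**
>
> **Parameter:** Learner $h$, bound $a$, family $P$.
> **Input:** Finite set $B$.
> **Semantic Output:** $U(B)=B\cup\bigcup\{Q_t(B)\mid B\text{ acts at stage }t\}$.
> **Initialization:** $Q_0(B)\leftarrow B$.
>
> For $t=0,1,2,\dots$, the set $B$ *acts* at stage $t$ if
>
> - (A1) there is no $B'\sqsubset B$ with $B\subseteq Q_t(B')$, and
> - (A2) $B$ verifies $Q_t(B)$ at stage $t$.
>
> If $B$ acts, set $Q_{t+1}(B)\leftarrow\operatorname{cl}_t(B)$. Otherwise, set $Q_{t+1}(B)\leftarrow Q_t(B)$.

Informally, $B$ first reserves the set $Q_t(B)$ and outputs it only after verifying it. A reservation stops all longer initial segments inside it. As the reserved set is closed, it already contains everything those segments have output.

**Proposition 3** *Let $h$ be $c$-prompt on $\mathcal L$. The sets $U(B)$ are uniformly c.e., and the following hold for all finite $B,B'$.*

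(i) *$B\sqsubseteq U(B)$.*

(ii) *If $B\sqsubseteq B'\subseteq U(B)$, then $U(B')\subseteq U(B)$.*

(iii) *Every $L\in\mathcal L$ has an initial segment $B\sqsubseteq L$ with $L\subseteq U(B)$.*

(iv) *If $L\in\mathcal L$ and $B\subseteq L\subseteq U(B)$, then $|U(B)\setminus L|\le a+c$.*

The last step restores the original error bounds. Deleting the least unseen elements is the device by which Case and Lynes (1982) trade $2a$ anomalies in explanatory learning for $a$ anomalies in behaviourally correct learning. We observe that it preserves cumulativity.

**Lemma 4** *Let $C$ be cumulative and $a\in\mathbb N$. Obtain $C_a(D)$ from $C(D)$ by deleting the $a$ least elements of $C(D)\setminus D$, or all of them if there are fewer. Then $C_a$ is uniformly c.e. and cumulative.*

We can now prove the main result. In (1) and (2), the two learners involved may be different.

**Theorem 5** *Let $a\in\mathbb N$ and $c\in\mathbb N\cup\{*\}$. For every class $\mathcal L$, the following are equivalent.*

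1. *$\mathcal L\in[\mathbf{TxtSdBc}^{a,c}]\cap[\mathbf{TxtGTameBc}^*]$.*
2. *$\mathcal L$ has a $c$-prompt $\mathbf{TxtGBc}^{a,c}$-learner, and $\mathcal L\in[\mathbf{TxtGTameBc}^*]$.*
3. *$\mathcal L\in[\tau(\mathbf{ConsSemWb})\mathbf{TxtSdExt}^{a+c}]$.*
4. *$\mathcal L\in[\tau(\mathbf{ConsSemWb})\mathbf{TxtSdTameBc}^{a,c}]$.*

*If $c=a$, the learner in (4) can be chosen to $\mathbf{Bc}^a$-learn $\mathcal L$.*

**Proof** The implication (4)⇒(1) is trivial, and (1)⇒(2) holds because set-driven $\mathbf{Bc}^{a,c}$-learners are $c$-prompt.

For (2)⇒(3), take $P$ from Lemma 2 and $U$ from Algorithm 1. Define the uniformly c.e. sets
$$C(D)=\bigcup\{U(B)\mid B\sqsubseteq D\subseteq U(B)\}.$$
The choice $B=D$ always qualifies. Call the shortest qualifying $B$ the *root* of $D$. Any other qualifying $B'$ satisfies $B\sqsubseteq B'\subseteq D\subseteq U(B)$. Hence $C(D)=U(B)$ by Proposition 3 (ii).

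We show that $C$ is cumulative. Clearly $D\subseteq C(D)$. Let $B$ be the root of $D$ and let $D\subseteq D'\subseteq U(B)$. By Proposition 3 (i), we have $B\sqsubseteq D'$. If $B''\sqsubset B$, then $U(B'')$ does not contain $D$, and thus it does not contain $D'$. So $B$ is also the root of $D'$, and $C(D')=C(D)$.

Now let $L\in\mathcal L$. By Proposition 3 (iii), there is a shortest $B\sqsubseteq L$ with $L\subseteq U(B)$. On any text for $L$, the data eventually contain $B$ and an element of $L\setminus U(B'')$ for each $B''\sqsubset B$. From then on the root is $B$ and the conjecture is $U(B)$. By Proposition 3 (iv), this set has at most $a+c$ anomalies.

For (3)⇒(4), let a cumulative $C$ witness (3), and consider $C_a$ from Lemma 4. Fix a text for $L\in\mathcal L$. By consistency, $C$ converges on it to a set $L\cup X$ with $X\cap L=\emptyset$ and $|X|\le a+c$. Eventually the data set $D$ also contains $L\cap[0,\max X]$. The elements of $X$ then precede all other elements of $C(D)\setminus D$. There are two cases.

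- If $|X|\ge a$, then $C_a(D)$ has no omissions and $|X|-a\le c$ false positives, all in $X$.
- If $|X|<a$, then $C_a(D)$ has no false positives and at most $a$ omissions.

This proves (4). For $c=a$, there are at most $a$ anomalies in either case. ■

### 2.2. When the normal form applies

Theorem 5 gives the normal form for the tame criteria in Table 1 with a finite bound on omissions, and also for $\mathbf{Ext}^*$. Since it needs only promptness, it covers consistent full-information learners under the restrictions of Theorem 1 as follows.

**Corollary 6** *Let $a\in\mathbb N$, $c\in\mathbb N\cup\{*\}$ and $\delta\in\{\mathbf{Ext}^c,\mathbf{Bc}^{a,0},\mathbf{TameBc}^a,\mathbf{TameBc}^{a,c}\}$. Then*
$$[\tau(\mathbf{ConsSemWb})\mathbf{TxtSd}\delta]=[\mathbf{TxtSd}\delta]=[\mathbf{TxtGConsWMon}\delta].$$
*This collection contains every class of infinite languages in $[\mathbf{TxtG}\delta]$. For $\delta=\mathbf{Bc}^{a,0}$, one may replace $\mathbf{WMon}$ by $\mathbf{Caut}$, $\mathbf{Caut_{Tar}}$ or $\mathbf{Caut_{Fin}}$.*

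The theorem also determines how the kinds of anomalies can be exchanged. Each additional anomaly brings new classes under the normal form.

**Corollary 7** *For all $a\in\mathbb N$,*
$$[\mathbf{TxtSdBc}^{a,0}]=[\mathbf{TxtSdExt}^a]\subsetneq[\mathbf{TxtSdExt}^{a+1}],\qquad[\mathbf{TxtSdTameBc}^a]=[\mathbf{TxtSdExt}^{2a}].$$

For many classes, tameness need not be assumed. An *indexed family* is a uniformly decidable sequence of languages. The next result therefore applies, for example, to every class of context-sensitive or of primitive recursive languages.

**Theorem 8** *Let $a\in\mathbb N$, and let $\mathcal L\in[\mathbf{TxtSdBc}^a]$ be contained in an indexed family. Then $\mathcal L\in[\tau(\mathbf{ConsSemWb})\mathbf{TxtSdBc}^a]$.*

## 3. Cautious Learning with Moving Anomalies

We now show that tameness cannot be dropped in general. We force a learner to conjecture a cofinite set containing a number $x$ that has not been presented. We then exclude $x$ from the target and use it to signal a new copy of the construction inside that conjecture. A cautious learner has to escape each of these nested conjectures by means of false positives, and a bounded number of them will not suffice.

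The construction uses movable markers, see Rogers (1987). Markers with a cofinite and a coinfinite outcome are also used by Beros (2013) to separate vacillatory criteria.

Fix a computable bijection between $\mathbb N$ and $\mathbb N\times(\mathbb N\cup\{*\})$. For a nonempty finite set $B$, let $(e,k)$ be the pair coded by $\min B$, and put
$$V_B=B\cup(\max B,\infty),\qquad A(S)=W_{\varphi_e(\operatorname{asc}(S))}.$$
Here $\operatorname{asc}(S)$ lists the finite set $S$ in increasing order.

> **Algorithm 2: Marker Stack**
>
> **Input:** Nonempty finite set $B$.
> **Semantic Output:** $K_B=\bigcup_t K_t$.
> **Initialization:** Empty stack, $b\leftarrow\max B$, and $r_i\leftarrow0$ for all $i$.
>
> For $t=\max B,\ \max B+1,\dots$ do the following.
>
> 1. Let $(S_0,x_0),\dots,(S_{n-1},x_{n-1})$ be the stack, from bottom to top. Set $X_t\leftarrow\{x_0,\dots,x_{n-1}\}$, $N_t\leftarrow V_B\setminus X_t$ and $K_t\leftarrow N_t\cap[0,b]$.
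> 2. If there are $j\le i<n$ with $K_t\cap[i,r_i]\subseteq A^t(S_j)$ and $|A^t(S_j)\setminus V_B|\le k$, the least such $i$ *fires*: delete all entries above position $i$ and increment $r_i$.
> 3. Otherwise, if there are $u,x$ with $b\le u<x\le t$ and $x\in A^t(N_t\cap[0,u])$, take the least such pair and push $(N_t\cap[0,u],x)$.
> 4. If a position fired or an entry was pushed, call $t$ *active* and set $b\leftarrow t+1$.

The numbers $x_i$ are the *markers*. An entry and its marker are *permanent* if the entry is never deleted. Let $L_B$ be $V_B$ without the permanent markers.

A *successor* of $B$ is a set $S\cup\{x,z\}$ such that $(S,x)$ is a permanent entry pushed before stage $z$ and $[z,\infty)\subseteq K_B$. A set is *reachable* if it arises from a singleton by finitely many successor steps. Let
$$\mathcal M=\{B\mid B\text{ reachable}\}\cup\{L_B\mid B\text{ reachable}\}.$$

**Proposition 9** *The following hold for all nonempty finite $B$.*

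(i) *$L_B$ is infinite and c.e. Every permanent entry $(S,x)$ satisfies $B\sqsubseteq S\sqsubseteq L_B$, $x>\max S$ and $x\in A(S)\setminus K_B$. Every successor $B'=S\cup\{x,z\}$ satisfies $V_{B'}\subseteq K_B\cup\{x\}\subseteq V_B$.*

(ii) *If $\varphi_e$ $\mathbf{TxtGBc}^{*,k}$-learns $L_B$, then $K_B$ is cofinite, and there is a permanent entry $(S,x)$ such that $A(S)$ is cofinite and $|A(S)\setminus V_B|\le k$.*

(iii) *$\mathcal M\in[\mathbf{TxtSdBc}^{0,1}]$.*

**Theorem 10** *The class $\mathcal M$ belongs to $[\mathbf{TxtSdBc}^{0,1}]$. It belongs neither to $[\mathbf{TxtGConsWMonBc}^*]$ nor, for any $k\in\mathbb N$, to $[\mathbf{TxtGConsCautBc}^{*,k}]$.*

**Proof** The first statement is Proposition 9 (iii). Suppose $\varphi_e$ consistently $\mathbf{TxtGBc}^{*,k}$-learns $\mathcal M$, where $k\in\mathbb N\cup\{*\}$. Let $B_0$ be the singleton containing the code of $(e,k)$. We construct reachable sets $B_n$, all with the same minimum.

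Given $B_n$, take an entry $(S_n,x_n)$ as in Proposition 9 (ii), and put $A_n=A(S_n)$. This cofinite set contains $x_n$, and it contains $S_n$ by consistency. Choose $z$ so large that $B_{n+1}=S_n\cup\{x_n,z\}$ is a successor of $B_n$ and $[z,\infty)\subseteq A_n$. If $k$ is finite, also ensure $|A_n\cap(x_n,z)|>k$. Then
$$V_{B_{n+1}}\subseteq A_n\cap V_{B_n},\tag{2}$$
and, for finite $k$,
$$|A_n\setminus V_{B_n}|\le k<|A_n\setminus V_{B_{n+1}}|.\tag{3}$$

First let $k=*$ and suppose the learner is weakly monotone. On the text $\operatorname{asc}(B_1)\#^\infty$ for $B_1\in\mathcal M$, it conjectures $A_0\supseteq B_1$. All later conjectures must contain the cofinite set $A_0$. So it does not $\mathbf{Bc}^*$-learn the finite language $B_1$, a contradiction.

Now let $k$ be finite and put $J_n=A_n\setminus V_{B_n}$. By compactness of $\{0,1\}^{\mathbb N}$, there is an infinite $I\subseteq\mathbb N$ along which the sets $J_n$ converge pointwise to a set $J$. By (3), we have $|J|\le k$. So we can choose $i\in I$ with $J\subseteq J_i\subseteq A_i$. Next, choose $j>i$ in $I$ such that $J_j$ and $J$ agree on the finite set $\mathbb N\setminus A_i$. Then $J_j\subseteq A_i$, and (2) yields
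$$A_j\subseteq V_{B_j}\cup J_j\subseteq A_i.$$
The inclusion is proper, since (2) and (3) give $|A_j\setminus V_{B_j}|\le k<|A_i\setminus V_{B_j}|$. As $S_i\sqsubset S_j\sqsubseteq L_{B_j}$, the learner conjectures first $A_i$ and later $A_j$ on the ascending text for $L_{B_j}\in\mathcal M$. Hence it is not cautious. ■

It remains to consider unbounded numbers of anomalies, where elementary arguments suffice.

**Lemma 11** (i) *The class of cofinite sets is in $[\mathbf{TxtSdBc}^{*,0}]\setminus[\mathbf{TxtGConsCautBc}^{*,0}]$.*

(ii) *For $a\in\{1,2,\dots\}\cup\{*\}$, we have $[\tau(\mathbf{ConsCaut})\mathbf{TxtSdBc}^{a,*}]=[\mathbf{TxtSdBc}^{a,*}]$.*

Part (i) shows that Theorem 5 fails for $a=*$. Combining our results gives the remaining entries of Table 1.

**Corollary 12** *Let $a,c\in\mathbb N\cup\{*\}$, and consider the equalities*
$$[\tau(\mathbf{ConsSemWb})\mathbf{TxtSd}\delta]=[\mathbf{TxtSd}\delta],\tag{4}$$
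$$[\tau(\mathbf{Cons})\mathbf{TxtSdCaut}\delta]=[\mathbf{TxtSd}\delta].\tag{5}$$

(i) *For $\delta=\mathbf{Bc}^a$, (4) holds if and only if $a=0$, and (5) holds if and only if $a\in\{0,*\}$.*

(ii) *For $\delta=\mathbf{Bc}^{a,c}$, (4) holds if and only if $a$ is finite and $c=0$.*

(iii) *For $\delta=\mathbf{Bc}^{a,c}$ with $(a,c)\ne(0,*)$, (5) holds if and only if (4) holds or $c=*$.*

## 4. Conclusion and Future Work

The cautious and witness-based normal forms for set-driven learners do not depend on exact identification. They hold with unchanged error bounds whenever the omissions are bounded and the false positives eventually come from a finite set. A single moving false positive can rule out consistent cautious learning for every finite error bound.

We leave open whether (5) holds for $\mathbf{Bc}^{0,*}$. It would also be interesting to characterize the classes that have a consistent cautious $\mathbf{Bc}^a$-learner, since Theorem 5 describes only those learnable in a tame way.

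## Appendix A. Language Learning in the Limit

### A.1. Preliminaries

Intervals consist of natural numbers, and $\max\emptyset=-1$. The statement $|S|\le *$ means that $S$ is finite, and $a+*=*$. For finite $B$, the relation $B\sqsubseteq S$ means $B=S\cap[0,\max B]$.

Fix an acceptable numbering $(\varphi_e)$ of the partial computable functions, and let $W_e=\operatorname{dom}(\varphi_e)$. For a member of a uniformly c.e. family, a superscript $t$ denotes its approximation at stage $t$. These approximations are uniformly computable, increase with $t$ and are contained in $[0,t]$.

Let $\#$ be the pause symbol. We write $S_\#^*$ for the finite sequences over $S\cup\{\#\}$, and $S_\#^{\le n}$ for those of length at most $n$. Sequences are ordered by $<$ according to their code numbers. The *content* of a sequence is the set of numbers occurring in it. A *text* for $L$ is an infinite sequence $T$ with content $L$, and $T[n]$ is its prefix of length $n$.

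A learner $h$ is a partial computable function. On $T$, its $n$-th conjectured set $H_n$ is $W_{h(T[n])}$ for a $\mathbf G$-learner and $W_{h(D_n)}$ for an $\mathbf{Sd}$-learner, where $D_n=\operatorname{content}(T[n])$. We regard $\mathbf{Sd}$-learners as special $\mathbf G$-learners. With $L=\operatorname{content}(T)$, the success criteria are as follows.

- $\mathbf{Bc}^a$: $|H_n\triangle L|\le a$ for almost all $n$. We write $\mathbf{Bc}$ for $\mathbf{Bc}^0$.
- $\mathbf{Bc}^{a,c}$: $|L\setminus H_n|\le a$ and $|H_n\setminus L|\le c$ for almost all $n$.
- $\mathbf{Ext}^a$: there is a set $L'$ with $|L'\triangle L|\le a$ and $H_n=L'$ for almost all $n$.

The restrictions are as follows. For all but the first, compare Kötzing and Palenta (2016) and Kötzing et al. (2017).

- $\mathbf{Tame}$: $\bigcup_{n\ge n_0}(H_n\setminus L)$ is finite for some $n_0$.
- $\mathbf{Cons}$: $D_n\subseteq H_n$ for all $n$.
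- $\mathbf{Caut}$: there are no $n<m$ with $H_m\subsetneq H_n$.
- $\mathbf{Caut_{Fin}}$: there are no $n<m$ with $H_m\subsetneq H_n$ and $H_m$ finite.
- $\mathbf{Caut_{Tar}}$: there is no $n$ with $L\subsetneq H_n$.
- $\mathbf{WMon}$ (weakly monotone): if $n<m$ and $D_m\subseteq H_n$, then $H_n\subseteq H_m$.
- $\mathbf{SemConv}$ (semantically conservative): if $n<m$ and $D_m\subseteq H_n$, then $H_n=H_m$.
- $\mathbf{SemWb}$: if $n\le l\le m$ and $H_n\neq H_l$, then $(D_m\cap H_m)\setminus H_n\ne\emptyset$.

Juxtaposition denotes conjunction. A class is in $[\mathbf{Txt}\beta\delta]$ if some $\beta$-learner is defined and satisfies $\delta$ on every text for every language in the class. The prefix $\tau(\gamma)$ additionally requires the learner to be total and to satisfy $\gamma$ on all texts.

### A.2. Normal Forms

We put $W_{h(\sigma)}=\emptyset$ when $h(\sigma)$ is undefined, so the conjectures of any learner are uniformly c.e. Conversely, by the S-m-n Theorem, every uniformly c.e. family of conjectures is produced by a total learner. It therefore suffices to specify conjectured sets.

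Taking $l=m$ shows that $\mathbf{SemWb}$ implies $\mathbf{Caut}$ and $\mathbf{SemConv}$, and hence $\mathbf{WMon}$. In particular, a $\tau(\mathbf{ConsSemWb})$ set-driven learner is cumulative. Conversely, for a cumulative learner, $n\le l\le m$ and $H_n\ne H_l$ imply $D_l\not\subseteq H_n$, while $D_l\subseteq D_m\cap H_m$. So it satisfies $\tau(\mathbf{ConsSemWb})$.

We use the *locking argument* of Blum and Blum (1975) in the following form. Suppose a property $\Phi$ holds for almost all prefixes of every text for $L$. Then every $\sigma\in L_\#^*$ has an extension $\alpha\in L_\#^*$ such that $\Phi(\alpha\rho)$ holds for all $\rho\in L_\#^*$. Otherwise, starting from $\sigma$, we could alternately append the next entry of a fixed text for $L$ and extend to a sequence violating $\Phi$. This would give a text for $L$ with infinitely many violations.

## Appendix B. Omitted Proofs of Section 2

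### B.1. Omitted Proofs of Section 2.1

**Proof of Lemma 2** Let $h$ be a $\mathbf{Bc}^{a,*}$-learner and $g$ a tame $\mathbf{Bc}^*$-learner for $\mathcal L$. Replacing $W_{g(\sigma)}$ by $W_{g(\sigma)}\setminus[0,|\sigma|]$, we may assume that $g$ $\mathbf{Bc}^{*,0}$-learns $\mathcal L$.

Enumerate $x>\max D$ into $P(D)$ if there are $\sigma\in D_\#^*$ and $s$ such that

- (P1) $x\in W^s_{g(\sigma)}$,
- (P2) $|W^s_{g(\sigma)}\setminus W_{h(\sigma\rho)}|\le a$ for all $\rho\in D_\#^{\le|D|}$, and
- (P3) for each $\sigma'\in D_\#^*$ with $\sigma'<\sigma$, there is $\rho'\in D_\#^*$ with $x\in W_{g(\sigma'\rho')}$.

These conditions are c.e., as all universal quantifiers range over finite sets. Condition (P3) is taken from a construction that Doskoč and Kötzing (2020, proof of Theorem 10) credit to Sanjay Jain.

Fix an infinite $L\in\mathcal L$. Call $\alpha\in L_\#^*$ *locking* if, on all its extensions in $L_\#^*$, the conjecture of $g$ is a cofinite subset of $L$ and the conjecture of $h$ has at most $a$ omissions and finitely many false positives. By the locking argument, every sequence in $L_\#^*$ has a locking extension. Fix a locking $\alpha$. For each of the finitely many $\sigma\le\alpha$ in $L_\#^*$, fix $\rho_\sigma$ such that $\sigma\rho_\sigma$ is locking, with $\rho_\alpha$ empty. Put
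$$Y_\sigma=\bigcup\big\{W^s_{g(\sigma)}\ \big|\ s\in\mathbb N,\ |W^s_{g(\sigma)}\setminus W_{h(\sigma\rho_\sigma)}|\le a\big\}.$$
This is the union of a chain, so $|Y_\sigma\setminus W_{h(\sigma\rho_\sigma)}|\le a$. Hence $Y_\sigma\setminus L$ is finite.

As $L$ is infinite, there is a finite $D_0\subseteq L$ such that, for all these $\sigma$,

- $\operatorname{content}(\sigma\rho_\sigma)\subseteq D_0$ and $|\rho_\sigma|\le|D_0|$, and
- $Y_\sigma\setminus L$ and $L\setminus W_{g(\sigma\rho_\sigma)}$ are contained in $[0,\max D_0]$.

Let $D$ be finite with $D_0\subseteq D\subseteq L$, and let $x>\max D$.

If $x\in L$, choose $\sigma=\alpha$. Then (P1) holds for large $s$, (P2) holds because $W_{g(\alpha)}\subseteq L$, and (P3) holds with $\rho'=\rho_{\sigma'}$. So $x\in P(D)$.

Conversely, let $\sigma$ and $s$ witness $x\in P(D)$. If $\sigma\le\alpha$, then (P1) and (P2) with $\rho=\rho_\sigma$ give $x\in Y_\sigma$, and so $x\in L$. If $\sigma>\alpha$, then (P3) with $\sigma'=\alpha$ gives $x\in W_{g(\alpha\rho')}\subseteq L$. ■

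**Proof of Proposition 3** Each $Q_t(B)$ can be computed by recursion on $t$, so the sets $U(B)$ are uniformly c.e. By the minimality in its definition, $\operatorname{cl}_t(B)$ increases with $t$ and satisfies
$$B\subseteq B'\subseteq\operatorname{cl}_t(B)\ \Rightarrow\ \operatorname{cl}_t(B')\subseteq\operatorname{cl}_t(B).\tag{6}$$
By induction, $Q_t(B)\subseteq Q_{t+1}(B)\subseteq\operatorname{cl}_t(B)$. Put $Q(B)=\bigcup_tQ_t(B)$, so that $U(B)\subseteq Q(B)$. If $B$ acts finitely often, then $Q(B)$ is finite. Otherwise,
$$U(B)=Q(B)=\bigcup_t\operatorname{cl}_t(B).\tag{7}$$

(i) We have $B\subseteq U(B)\subseteq B\cup(\max B,\infty)$.

(ii) Let $B\sqsubset B'\subseteq Q(B)$, and let $t$ be least with $B'\subseteq Q_{t+1}(B)$. Since $B'\not\subseteq Q_0(B)$, the set $B$ acts at stage $t$. By (A1), $B'$ never acts after stage $t$. Using (6), we obtain
$$Q(B')=Q_{t+1}(B')\subseteq\operatorname{cl}_t(B')\subseteq\operatorname{cl}_t(B)=Q_{t+1}(B)\subseteq Q(B).\tag{8}$$
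If moreover $B'\subseteq U(B)$, then $B'\subseteq Q_s(B)$ for some stage $s$ at which $B$ acts. Necessarily $s\ge t+1$. So (8) gives $U(B')\subseteq Q_{t+1}(B)\subseteq Q_s(B)\subseteq U(B)$. The case $B=B'$ is trivial.

(iii) For finite $L$, take $B=L$. Let $L$ be infinite. By the locking argument, there is $\alpha\in L_\#^*$ with $|L\setminus W_{h(\alpha\rho)}|\le a$ for all $\rho\in L_\#^*$. Take $D_0$ from Lemma 2, and choose $B_0\sqsubseteq L$ with $D_0\cup\operatorname{content}(\alpha)\subseteq B_0$ and $|\alpha|\le|B_0|$.

If $L\subseteq Q(B')$ for some $B'\sqsubset B_0$, then $Q(B')$ is infinite and (7) finishes the proof. Otherwise, choose $B_1$ with $B_0\sqsubseteq B_1\sqsubseteq L$ that is contained in none of these finitely many sets $Q(B')$. Let $B\sqsubseteq B_1$ be shortest with $B_1\subseteq Q(B)$. It exists because $B_1\subseteq Q(B_1)$, and it satisfies $B_0\sqsubseteq B$.

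If $B\subseteq Q(B')$ for some $B'\sqsubset B$, then (8) would give $B_1\subseteq Q(B)\subseteq Q(B')$, contradicting the choice of $B$. Thus $B$ satisfies (A1) at every stage.

By Lemma 2, $\operatorname{cl}_t(B)\subseteq L$ for all $t$. If $B$ acted only finitely often, $Q_t(B)$ would eventually be a fixed finite subset of $L$. That subset is verified at all large stages via $\sigma=\alpha$, so $B$ would act again. Hence (7) applies, and $U(B)\supseteq B\cup P(B)=L$.

(iv) If $B$ never acts, then $U(B)=B=L$. Otherwise, $U(B)$ is the union of a chain of sets verified by $B$. There are only finitely many candidates for $\sigma$ in (1). So there are finite sets $E_0\subseteq E_1\subseteq\cdots$, not necessarily distinct, that have union $U(B)$ and are all verified via the same $\sigma\in B_\#^*\subseteq L_\#^*$.

Choose $\rho\in L_\#^*$ with $|W_{h(\sigma\rho)}\setminus L|\le c$. For infinite $L$, this is possible because $h$ learns $L$. For finite $L$, take $\rho=\operatorname{asc}(L)$ and use promptness. In both cases $\rho\in(E_i)_\#^{\le|E_i|}$ for all large $i$, because $L\subseteq U(B)$. By (1), we have $|E_i\setminus W_{h(\sigma\rho)}|\le a$ for these $i$. Therefore
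$$|U(B)\setminus L|\le|U(B)\setminus W_{h(\sigma\rho)}|+|W_{h(\sigma\rho)}\setminus L|\le a+c.\qquad■$$

**Proof of Lemma 4** A number $x$ is in $C_a(D)$ if and only if either $x\in D$, or $x\in C(D)$ and at least $a$ elements of $C(D)\setminus D$ are smaller than $x$. This condition is c.e., and it gives $D\subseteq C_a(D)$.

Let $D\subseteq D'\subseteq C_a(D)$, and let $Y$ be the set deleted from $C(D)$. Then $C(D')=C(D)$ and $Y\subseteq C(D')\setminus D'\subseteq C(D)\setminus D$. So the set deleted from $C(D')$ is again $Y$, and $C_a(D')=C_a(D)$. ■

### B.2. Omitted Proofs of Section 2.2

**Proof of Corollary 6** A cumulative learner is consistent, weakly monotone and cautious. If it $\mathbf{Bc}^{a,0}$-learns $L$, it also satisfies $\mathbf{Caut_{Tar}}$ on $L$, as it would keep a proper superset of $L$ forever. So the leftmost collection is contained in all the others.

For the converse inclusions, first let $h$ be a $\mathbf{TxtGTameBc}^{a,c}$-learner for $\mathcal L$. It is $c$-prompt in each of the following cases.

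- It is set-driven, or $\mathcal L$ contains only infinite languages.
- It is consistent and weakly monotone. If $\operatorname{content}(\sigma)=L\in\mathcal L$, then every later conjecture on $\sigma\#^\infty$ contains $W_{h(\sigma)}$. Hence $|W_{h(\sigma)}\setminus L|\le c$.
- It is consistent, it obeys one of the three cautious restrictions, and $c=0$. For $\sigma$ as before, we have $L\subseteq W_{h(\sigma)}$, and almost all conjectures on $\sigma\#^\infty$ equal $L$. Each of the restrictions forces $W_{h(\sigma)}=L$.

Theorem 5 now gives the claims for $\mathbf{TameBc}^{a,c}$, and thus for $\mathbf{Bc}^{a,0}$. For $\mathbf{TameBc}^a$, use $c=a$ and the last sentence of that theorem.

For $\mathbf{Ext}^c$, add the data to each conjecture. This preserves set-drivenness and does not change a consistent learner. If the old conjectures converge to $L'$, the new ones converge to $L\cup L'$, since $L\setminus L'$ is finite. So we obtain a $\mathbf{TameBc}^{0,c}$-learner, and Theorem 5 (3) with $a=0$ applies. ■

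**Proof of Corollary 7** Both equalities follow from Corollary 6 and Theorem 5, with $c=0$ and $c=a$, respectively.

The constant conjecture $\mathbb N$ $\mathbf{Ext}^{a+1}$-learns $\{L\mid|\mathbb N\setminus L|\le a+1\}$. If this class were in $[\mathbf{TxtSdExt}^a]$, it would have a cumulative $\mathbf{Ext}^a$-learner. To learn $\mathbb N$, that learner must conjecture $\mathbb N$ on some $D$, and hence on all supersets of $D$. It then fails on every $L\supseteq D$ with $|\mathbb N\setminus L|=a+1$. ■

**Proof of Theorem 8** Let $h$ be a $\mathbf{TxtSdBc}^a$-learner for $\mathcal L$, and let $(L_i)_{i\in\mathbb N}$ be an indexed family containing $\mathcal L$. Define the uniformly c.e. sets
$$W_{g(\sigma)}=\big\{x\in W_{h(\sigma)}\ \big|\ \forall i\le|\sigma|\colon\ x\in L_i\ \text{ or }\ |W_{h(\sigma)}\setminus L_i|>a\big\}.$$
Each $i\le|\sigma|$ removes at most $a$ elements from $W_{h(\sigma)}$. On a text for $L_i\in\mathcal L$, eventually $i\le|\sigma|$ and $|W_{h(\sigma)}\triangle L_i|\le a$. Then $W_{g(\sigma)}$ is a cofinite subset of $L_i$. So $\mathcal L\in[\mathbf{TxtGTameBc}^*]$, and Theorem 5 with $c=a$ gives the claim. ■

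## Appendix C. Omitted Proofs of Section 3

**Proof of Proposition 9** (i) At the beginning of stage $t$, we have $b\le t$, and all markers lie strictly between $\max B$ and $b$. A new marker exceeds the current value of $b$, which is then raised above it. Hence the sets $K_t$ increase, no number is pushed twice, and no permanent marker belongs to $K_B$. We distinguish two cases.

- *Finitely many stages are active.* Then $L_B=N_t$ for all large $t$, so $L_B$ is cofinite.
- *Infinitely many stages are active.* Then $b\to\infty$, so $L_B=K_B$. This set is infinite, because $t+1\in K_{t+1}$ for every active $t$.

In both cases, $L_B$ is infinite and c.e.

Let the permanent entry $(S,x)$ be pushed at stage $t$, with $S=N_t\cap[0,u]$. All markers in $X_t$ lie below it on the stack and are thus permanent. The marker $x$ and all later ones exceed $u$. So $S=L_B\cap[0,u]$, and $u\ge\max B$ gives $B\sqsubseteq S$. By construction, $x>\max S$, $x\in A(S)$ and $S\subseteq K_{t+1}$. For a successor $B'=S\cup\{x,z\}$ we have $z>t\ge x$, and so
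$$V_{B'}=S\cup\{x\}\cup[z,\infty)\subseteq K_B\cup\{x\}\subseteq V_B.$$

(ii) Suppose first that some position fires infinitely often, and let $i$ be the least one. Once the smaller positions have stopped firing, the entries at positions $0,\dots,i$ are never deleted. Every entry at a higher position is eventually deleted. So $K_B=L_B$ is cofinite. Some $j\le i$ witnesses infinitely many firings of $i$. As $r_i\to\infty$, the permanent entry $(S_j,x_j)$ satisfies $K_B\cap[i,\infty)\subseteq A(S_j)$. It also satisfies $|A(S_j)\setminus V_B|\le k$, which for $k=*$ holds because $V_B$ is cofinite. This entry is as required.

It remains to refute the assumption that every position fires finitely often.

Suppose only finitely many stages are active. Then $b$ is eventually constant and $N_t=L_B$. Since $\varphi_e$ learns $L_B$ from its ascending text, $A(L_B\cap[0,u])$ is infinite for some $u\ge b$. This set contains some $x>u$, so a further stage is active, a contradiction.

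So infinitely many stages are active, and $L_B=K_B$. By induction, every position $i$ receives a permanent entry. Indeed, consider a stage after which the positions below $i$ hold permanent entries and no longer fire. If position $i$ is empty, the next active stage fills it. In either case, its entry is never deleted afterwards.

The permanent entries give initial segments $S_0\sqsubset S_1\sqsubset\cdots$ of $L_B$. These inclusions are proper, since $t+1\in S_{j+1}\setminus S_j$ if $S_j$ was pushed at stage $t$. As $\varphi_e$ learns $L_B$, there is $j$ such that $L_B\setminus A(S_j)$ is finite and $|A(S_j)\setminus L_B|\le k$. Choose $i\ge j$ with $K_B\cap[i,\infty)\subseteq A(S_j)$. Since $r_i$ is eventually constant, $i$ and $j$ satisfy the condition of step 2 at all large stages. So some position $\le i$ fires infinitely often, a contradiction.

(iii) For $t\ge\max B$, define the uniformly c.e. sets
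$$F_B(t)=K_B\cup\{y\in N_t\mid\text{no stage in }[t,y)\text{ is active}\}.$$
We claim that, for all large $t$,
$$L_B\subseteq F_B(t)\quad\text{and}\quad|F_B(t)\setminus L_B|\le1.\tag{9}$$
If finitely many stages are active, then $F_B(t)=N_t=L_B$ for large $t$. Otherwise $K_B=L_B$. Let $t'\ge t$ be the next active stage. Any $y\in F_B(t)\setminus L_B$ is a permanent marker with $y\notin X_t$ and $y\le t'$. Markers pushed after stage $t'$ exceed $t'$. So $y$ must be pushed at stage $t'$, which proves (9).

For finite $D$ and nonempty $B\sqsubseteq D$, we define $H(B,D)$ by recursion on $|D\setminus B|$. Put $t=\max D$, and let $X_t$ refer to Algorithm 2 on input $B$.

- (H1) If $D=B$, let $H(B,D)=B$.
- (H2) If $D\ne B$ and $D\cap X_t=\emptyset$, let $H(B,D)=F_B(t)$.
- (H3) Otherwise, let $x=\min(D\cap X_t)$, so that $\max B<x<t$. Let $z$ be the next element of $D$ after $x$, and put $B'=D\cap[0,z]$. Let
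$$H(B,D)=\big(H(B',D)\cap(K_B\cup\{x\})\big)\ \cup\ \{y\in K_B\mid x\in K_B\}.$$

The case distinction is decidable, so these sets are uniformly c.e. Also, $H(B,D)\subseteq V_B$ in every case. Let $W_{h(D)}=H(\{\min D\},D)$ for $D\neq\emptyset$, and $W_{h(\emptyset)}=\emptyset$.

Suppose $B'=S\cup\{x,z\}$ is a successor of $B$ and $B'\sqsubseteq D$. Since $t\ge z$, we have $x\in X_t$. The smaller markers in $X_t$ are permanent, so they are not in $S=D\cap[0,x)$. Thus (H3) applies with this $x$ and this $B'$. By (i), we have $x\notin K_B$ and $H(B',D)\subseteq V_{B'}\subseteq K_B\cup\{x\}$. Hence $H(B,D)=H(B',D)$. By induction on the number of successor steps,
$$W_{h(D)}=H(B,D)\quad\text{whenever $B$ is reachable and }B\sqsubseteq D.$$

Let $B$ be reachable. By (H1), $h$ learns $B$ exactly. For $L_B$, consider finite $D$ with $B\subsetneq D\subseteq L_B$ and $t=\max D$ large. In case (H2), the conjecture satisfies (9). In case (H3), the marker $x$ lies in $L_B$ and is therefore deleted at some stage $\ge t$. For large $t$, this is possible only if infinitely many stages are active. Then $x\in L_B=K_B$, and so $H(B,D)=K_B=L_B$. Thus $h$ $\mathbf{Bc}^{0,1}$-learns $L_B$. ■

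**Proof of Lemma 11** (i) The conjectures $D\cup(\max D,\infty)$ $\mathbf{Bc}^{*,0}$-learn all cofinite sets. Consider any consistent $\mathbf{Bc}^{*,0}$-learner for this class. On some prefix $\sigma$ of a text for $\mathbb N$, it conjectures a cofinite set $A\supseteq\operatorname{content}(\sigma)$. Choose $y\in A\setminus\operatorname{content}(\sigma)$, and extend $\sigma$ to a text for $A\setminus\{y\}$. Almost all conjectures on this text are proper subsets of $A$, so the learner is not cautious.

(ii) Let $h$ be a $\mathbf{TxtSdBc}^{a,*}$-learner for $\mathcal L$. For $a=*$, put $H(D)=D\cup W_{h(D)}$. For finite $a$, put
$$H(D)=D\cup W_{h(D)}\cup\bigcup\big\{W_e^s\ \big|\ e\le|D|,\ s\in\mathbb N,\ |W_e^s\setminus W_{h(D)}|\le a\big\}.$$
Each $e$ adds at most $a$ elements. An infinite target $W_e$ is contained in $H(D)$ once $|D|\ge e$ and $W_{h(D)}$ has at most $a$ omissions. A finite target is eventually equal to $D$. So, for finite $a$, the family $H$ $\mathbf{Bc}^{0,*}$-learns $\mathcal L$.

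In both cases, let $m(D)=\sum_{x\in D}2^x$ and conjecture
$$H'(D)=\big(H(D)\cup[0,m(D))\big)\setminus\{m(D)\}.$$
This adds at most one omission and finitely many false positives, so $H'$ $\mathbf{Bc}^{a,*}$-learns $\mathcal L$. It is consistent because $m(D)>\max D$. If $D\subsetneq D'$, then $m(D)<m(D')$, and so $m(D)\in H'(D')\setminus H'(D)$. Hence $H'$ is cautious on all texts. ■

**Proof of Corollary 12** Equality (4) implies (5). The positive statements follow from Corollary 6 and Lemma 11 (ii), where $\mathbf{Bc}^*=\mathbf{Bc}^{*,*}$. Lemma 11 (i) refutes both equalities for $\mathbf{Bc}^{*,0}$.

Now let $c\ne0$, and let $\delta$ be $\mathbf{Bc}^{c}$ or $\mathbf{Bc}^{a,c}$. Then $\mathbf{Bc}^{0,1}$ implies $\delta$, and $\delta$ implies $\mathbf{Bc}^{*,c}$. So $\mathcal M\in[\mathbf{TxtSd}\delta]$. Since $\mathbf{SemWb}$ implies $\mathbf{WMon}$, Theorem 10 refutes (4). For finite $c$, it also refutes (5). ■
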